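# Sybil-Proof Pool Formation in Oceanic Games: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pool formation game of Kiayias, Koutsoupias, Markakis and Tsamopoulos. Every stake is below a threshold $h$, and a pool that reaches $h$ earns a unit reward, all of which is divided among its members by an anonymous scheme. We ask how many pools must be given up for an equilibrium to withstand Sybil attacks, in which a player may place any number of identities in any pools. For both proportional sharing and the Shapley value, the loss is unbounded. We design a scheme under which every game with total stake at least $9h$ has a Sybil-proof equilibrium with at least $OPT/2-4$ pools, where $OPT$ is the largest feasible number of pools. If non-atomic players hold at least half of the stake, and at least $3h$, the same scheme has a Sybil-proof equilibrium with exactly $OPT$ pools. The factor 2 is optimal among regular schemes, that is, schemes satisfying a weak continuity condition at pools of equal stakes. Without regularity, a smaller constant-factor loss is still unavoidable. Finally, under sharing in proportion to $a/(h-a)$, every Nash equilibrium is Sybil-proof, and the best one is asymptotically within a factor $1/(1-\alpha)$ of the optimum when no stake exceeds $\alpha h$.

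## 1 Introduction

In a Proof of Stake protocol such as Ethereum, running a validator requires a minimum deposit. Stakeholders who cannot afford it combine their funds, and then need a rule for dividing what they earn. This rule determines which pools are stable, and hence how many validators the system has. It also determines whether a stakeholder gains by spreading her funds over several pseudonyms, which is known as a Sybil attack [Douceur, 2002].

Kiayias et al. [2025] model this process as a game among atomic players and an ocean of negligible ones, following Milnor and Shapley [1978]. They show that proportional sharing always has an optimal equilibrium, which may fail to be Sybil-proof. For the Shapley value they construct Sybil-proof equilibria within a factor $4/3+\epsilon$ of the optimum, provided that all atomic stakes lie in $(h/4,h)$ and the ocean is sufficiently large. They also observe that a wide class of schemes cannot be Sybil-proof at every configuration.

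These results compare particular schemes. They leave open whether any scheme reconciles the two goals for all stake distributions, and whether the loss in decentralization is a feature of the Shapley value or of the problem itself.

### 1.1 Our contribution

We address the following question.

*Over all reward sharing schemes, what is the least loss of decentralization at which Sybil-proof equilibria can be guaranteed?*

Throughout, schemes are anonymous and distribute the whole reward. An attacker may put several identities in one pool, which makes our attacks more general than those analyzed by Kiayias et al. We measure a scheme by its *Sybil-proof Price of Stability*: the worst ratio, in large games, between $OPT$ and the number of pools in the best Sybil-proof equilibrium.

We first observe that this ratio is unbounded for proportional sharing and for the Shapley value, even if all stakes are equal and small (Proposition 3.1).

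Our main result is that **the optimal ratio among regular schemes is exactly 2**. Regularity asks, roughly, that a player who joins a pool of equal stakes with almost the same stake be paid almost as much as the others. All four schemes studied by Kiayias et al. are regular.

- For the upper bound we introduce the *half-rate scheme*. Every game with total stake at least $9h$ has a Sybil-proof equilibrium with at least $OPT/2-4$ pools, and one can be computed efficiently (Theorem 5.1). Nothing is assumed about the ocean or the distribution of stakes below $h$.
- No regular scheme has a ratio below 2 (Theorem 6.1).

The half-rate scheme loses nothing when the ocean holds at least half of the stake and at least $3h$: there is then an optimal Sybil-proof equilibrium (Theorem 5.2). In the large-ocean regime of Kiayias et al., it therefore has the advantages of both of their main schemes.

Two further results complete the picture. Even irregular schemes have ratio at least $1+\epsilon_0$, for an absolute constant $\epsilon_0>0$ (Theorem 6.2). Both of our lower bounds use attacks with several identities in one pool. On the positive side, under the simple *proportional-to-odds* scheme every Nash equilibrium is Sybil-proof, and the ratio is at most $1/(1-\alpha)$ on games with stakes at most $\alpha h$ (Theorem 4.2).

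### 1.2 Related Work

With atomic players and proportional sharing, the game is the selfish bin covering game of Cao and Yang [2009]. They prove that its Price of Stability is 1, and they propose the design of other payoff rules as a research direction. Sharing rules have been optimized for equilibrium quality in network design [Chen et al., 2010] and in bin packing [Wang and Zhang, 2022]. None of these works considers false identities.

Splitting within a single group has been studied for claims problems [O'Neill, 1982; Ju, 2003] and for weighted voting games [Aziz et al., 2011; Gafni et al., 2021]. Our attacker has a further option: she can keep her own pool just above the threshold and invest the excess elsewhere.

In the blockchain literature, Chen et al. [2019] study block rewards axiomatically, including superadditive weights that discourage splitting. Li et al. [2026] characterize Sybil-proofness in a family of contests for a single block-production right. Brünjes et al. [2020] design the payments made by the protocol to pools, and Kwon et al. [2019] prove an impossibility of full decentralization without Sybil costs. These models do not involve the division of a threshold reward inside competing pools.

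We use three known ideas. Our greedy partition is the LPT rule of Graham [1969], which yields equilibria in load balancing games [Fotakis et al., 2002]. For two players, our payment floor is the concede-and-divide rule [Aumann and Maschler, 1985]. The scores in Appendix A are dual solutions of the bin covering linear program, in the spirit of Fekete and Schepers [2001].

## 2 Model and definitions

### 2.1 Pools and reward sharing schemes

We scale stakes so that $h=1$. A game has $n$ atomic players with stakes $a_i\in(0,1)$, and an ocean of non-atomic players of mass $L\ge0$. The total stake is $M=L+\sum_i a_i$. A pool $S$ consists of some atomic players and some mass of ocean, and $m(S)$ denotes its total stake. It is *winning*, and earns 1, if $m(S)\ge1$. Otherwise it earns 0. We let $OPT$ be the largest number of pools in a partition into winning pools, so $OPT\le\lfloor M\rfloor$.

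**Definition 2.1.** A *scheme* divides the reward of every winning pool into nonnegative payments that sum to 1. It is anonymous: payments depend only on the multiset of atomic stakes and the ocean mass in the pool, equal stakes are paid equally, and the ocean's payment is spread uniformly over it.

The *rate* of a player is her payment per unit of stake.

**Definition 2.2.** A scheme is *regular* if the following holds for all but countably many $x\in(0,1)$ and every integer $j\ge 1/x$. In a pool consisting of $j$ players of stake $x$ and one player of stake $y$, the payment of the latter tends to $1/(j+1)$ as $y\to x$.

Sharing in proportion to a continuous positive function of the stake is regular. So is the Shapley value: if $1/x$ is not an integer and $y$ is close to $x$, then whether a coalition wins depends only on its size.

### 2.2 Sybil-proof equilibria and their Price of Stability

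A partition into winning pools is a *Nash equilibrium* if no player gains by moving to another pool. Opening a new pool alone earns nothing. A non-atomic player who moves receives the ocean rate of her new pool. If that pool has no ocean, we use the upper limit of the rate of a vanishing mass added to it.

**Definition 2.3.** In a *Sybil strategy*, an atomic player $i$ withdraws her stake and places *identities* of total stake at most $a_i$ in the existing pools, possibly including her own. An identity is an atomic stake or a mass of ocean. There may be any finite number of them, and several may enter the same pool. She collects all their payments. A *Sybil-proof equilibrium* is a Nash equilibrium in which no atomic player gains by a Sybil strategy.

Our positive results hold against all these strategies. Our negative results use only atomic identities and never leave stake idle.

**Definition 2.4.** For a game $G$, let $W^*(G)$ be the largest number of pools in a Sybil-proof equilibrium, or 0 if there is none. The *Sybil-proof Price of Stability* of a scheme is
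$$\mathrm{SybPoS}=\lim_{t\to\infty}\ \sup_{G:\,OPT(G)\ge t}\ \frac{OPT(G)}{W^*(G)}.$$

## 3 Proportional sharing and the Shapley value

Both standard schemes fail on the same instances.

**Proposition 3.1.** *Let $q\ge1$ be an integer, and suppose that all players have stake $x=1/(q+1/3)$. Under proportional sharing or the Shapley value, no partition with two or more pools is a Sybil-proof equilibrium. Hence $\mathrm{SybPoS}=\infty$ for both schemes.*

*Proof.* Take two winning pools, with $j$ and $j'\le j$ members. Both numbers are at least $q+1$. Let a member of the first pool move a stake $y$ to the second.

Under proportional sharing, her pool remains winning for small $y$. The derivative of her payoff at $y=0$ is $\frac1{j'x}-\frac{j-1}{j^2x}>0$.

Under the Shapley value, take $y=x/3=1-qx$. In both resulting pools, a coalition wins exactly when it has at least $q+1$ members. She therefore keeps $1/j$ and gains $1/(j'+1)$. ∎

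## 4 The proportional-to-odds scheme

Proportional sharing fails because a player dilutes her own rate, so her payoff is concave in her stake. In this section we cancel this effect with convex weights.

### 4.1 Weights and the greedy partition

Fix $c\in\{1,2\}$. An atomic stake $a$ has *weight* $w(a)=a/(c-a)$, and an ocean mass $o$ has weight $o/c$. We write $w(S)$ for the total weight of a pool. If rewards are shared by weight and the other members of a winning pool weigh $A>0$, a stake $y$ receives
$$f_A(y)=\frac{w(y)}{A+w(y)}=\frac{y}{A(c-y)+y}.$$
We will use two facts repeatedly.

- **(F1)** Identities of total stake $y<1$ weigh at most $w(y)$. Indeed, $w$ is convex, $w(0)=0$ and $w(y)\ge y/c$.
- **(F2)** $f_A(y)$ increases in $y$ and decreases in $A$. If $A\ge1$, then $f_A(y)/y$ is nondecreasing, so $\sum_j f_A(y_j)\le f_A(\sum_j y_j)$.

The *greedy partition* into $t$ pools assigns the atomic players, in nonincreasing order of stake, to a pool of least current weight. It then pours the ocean continuously into the pools of least weight.

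**Lemma 4.1.** *Let $g$ be the least weight of a pool in the greedy partition.*

*(a) Every pool with ocean has weight $g$, and $w(S)-w(a_i)\le g$ for every atomic member $i$ of a pool $S$.*

*(b) If $\gamma\ge1$ and the total stake is at least $c\gamma t$, then $g\ge\gamma$.*

*Proof.* (a) The first claim holds by construction, and it implies the second for pools with ocean. A pool without ocean had least weight when its smallest member arrived, and the least weight never decreases.

(b) Suppose $g<\gamma$. Let $x$ be the smallest stake in a pool $S$, with $x=0$ if $S$ has ocean or is empty. The stake of each other member is at most $c-x$ times her weight. By (a), $m(S)\le x+(c-x)g<c\gamma$. Summing over the pools gives a contradiction. ∎

### 4.2 Every equilibrium is Sybil-proof

The *proportional-to-odds* scheme shares the reward in proportion to the weights with $c=1$.

**Theorem 4.2.** *Under the proportional-to-odds scheme, every Nash equilibrium is Sybil-proof. If all stakes are at most $\alpha<1$ and $(1-\alpha)M\ge1$, there is a Nash equilibrium with $\lfloor(1-\alpha)M\rfloor$ pools.*

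*Proof.* Consider an equilibrium and a player of stake $a$ in a pool $P$. Put $A=w(P)-w(a)$. If $P$ is the only pool, (F1) shows that she cannot gain. Otherwise, let $B$ be the least weight of another pool. Then $B\ge1$ because that pool is winning, and $B\ge A$ by the equilibrium condition.

If she leaves a total of $a-y$ in $P$, she gets at most $f_A(a-y)+f_B(y)$, by (F1) and (F2). When $A\ge1$, this is at most $f_A(a)$ by (F2).

Suppose $A<1$, and put $D(z)=z+A(1-z)\le1$. We have
$$f_A(a)-f_A(a-y)=\frac{Ay}{D(a)D(a-y)}.$$
It therefore suffices to prove that $A\,(y+B(1-y))\ge D(a)D(a-y)$ for $y\in[0,a]$. Both sides are affine in $y$. At $y=a$, the inequality follows from $B\ge A$ and $D(0)=A$.

For $y=0$, let $x$ be the smallest stake of another member of $P$, with $x=0$ if $P$ has ocean. The other members hold at least $1-a$, so $A\ge(1-a)/(1-x)=(1-a)(1+w(x))$. The member of stake $x$ does not want to move, so $B\ge w(P)-w(x)$. Since $B\ge1$,
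$$AB\ge(1-a)(B+w(x))\ge(1-a)\,w(P)=D(a)\ge D(a)^2.$$
This proves the first claim.

For the second, take the greedy partition into $\lfloor(1-\alpha)M\rfloor$ pools. By Lemma 4.1(b), each pool weighs at least $1/(1-\alpha)$, and is therefore winning. By Lemma 4.1(a), the partition is an equilibrium. ∎

## 5 The half-rate scheme

The guarantee of Theorem 4.2 disappears as stakes approach the threshold. We now give a scheme that handles all stakes. From here on, weights are taken with $c=2$.

### 5.1 Definition of the scheme

An atomic player is *heavy* if her stake is at least $2/3$, and *light* otherwise. Light players and the ocean are together called *non-heavy*. The weight of non-heavy stake is between $1/2$ and $3/4$ times its amount. A light player weighs less than $1/2$, and a heavy player at least $1/2$. An attacker can create at most one heavy identity.

Consider a winning pool $S$ with *slack* $s=m(S)-1$ and ocean mass $o$. An atomic member is *critical* if her stake exceeds $s$, so that the pool would lose without her.

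**Definition (half-rate scheme).** Apply the first rule that fits.

- **R1.** *$s\le o/3$.* Every atomic player is paid her stake. The ocean receives the remaining $o-s$.
- **R2.** *There is no heavy player, or there is exactly one and the non-heavy members weigh at least 1.* An atomic player $i$ receives $\max\{a_i-s/2,\ r\,w(a_i)\}$ and the ocean receives $ro/2$, where $r\ge0$ makes the payments sum to 1.
- **R3.** *There is exactly one heavy player, and she is not critical.* She is paid her stake. The other members share the rest by weight.
- **R4.** *There is exactly one heavy player, and she is critical.* Each critical light player receives $a_i-s/2$, the ocean receives $\max\{o-s,0\}$, and the heavy player receives the rest.
- **R5.** *There are at least two heavy players.* Only they are paid. They share equally if there are three or more, or two with equal stakes. Otherwise the smaller, of stake $b$, receives $\max\{b-s/2,\ b/2\}$, and the larger receives the rest.

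Rule R2 is well defined. At $r=0$ the payments sum to at most 1: either at most one is positive, or their sum is at most $m(S)-s$. They are continuous and nondecreasing in $r$, and their sum is unbounded, so they are uniquely determined. Note that $r\le1/w(S)$. In particular, $r\le2/3$ if R2 applies to a pool with a heavy player.

We record three more observations. Under R3 the non-heavy members hold at least 1 and weigh at least $1/2$, so their rates are at most $\frac13\cdot\frac34\cdot2=\frac12$. Under R4 they hold less than 1 and are paid at most their stakes, so the remainder is positive. Finally, every pool with two heavy players has $s>o/3$ and falls under R5.

The scheme is regular. For $x>2/3$ and $y$ near $x$, the pool of Definition 2.2 has at least three heavy players, who share equally. For $x<2/3$ and $y$ near $x$, it falls under R2 with $r\le2$. The payments to the stakes $x$ and $y$ then differ by $O(|x-y|)$.

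Our main results are the following.

**Theorem 5.1.** *Under the half-rate scheme, every game with $M\ge9$ has a Sybil-proof equilibrium with more than $(M-9)/2$ pools, and hence with at least $OPT/2-4$ pools. If the non-heavy players hold at least 7, there is one with at least $\lfloor M/2\rfloor$ pools. These equilibria can be computed in time polynomial in $n$ and $M$.*

**Theorem 5.2.** *Under the half-rate scheme, every game with $L\ge\max\{3,M/2\}$ has a Sybil-proof equilibrium with $OPT$ pools.*

The idea behind Theorem 5.1 is to arrange that no pool pays a newcomer at a rate above $1/2$. Some players lose at least half a unit for each unit that they withdraw, so they have nothing to gain. The others face convex payoffs, as in Section 4, and prefer to keep their stake in one place.

### 5.2 Basic properties

Identities added to a pool that is already winning are never critical. We use this without further comment.

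**Lemma 5.3.** *A critical player of stake $a$ receives at least $a-s/2$.*

*Proof.* This is immediate under R1 and R2, and nobody is critical under R3. Under R4 it is immediate for light players. If any non-heavy member is paid, the non-heavy members together receive at most their stake minus $s/2$, which leaves at least $a-s/2$ for the heavy player. Otherwise she receives 1.

Under R5, a player can be critical only if she is one of exactly two heavy players. Let the other have stake $b$. Then $s\ge a+b-1$, so $a-s/2\le(1+a-b)/2$. The claim holds by definition if $a<b$. If $a\ge b$, each of the possible payments $1/2$ (when $a=b$), $1-b+s/2$ and $1-b/2$ is at least $(1+a-b)/2$. ∎

**Lemma 5.4.** *Suppose that R2 applies to a pool with slack $s$, in which one player controls identities of total stake $z<1$ and the other members weigh $A$. Then her identities receive at most $\max\{z-s/2,\ f_A(z)\}$.*

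*Proof.* The function $\varphi(x)=\max\{x-s/2,\ r\,w(x)\}$ is convex and vanishes at 0, so it is superadditive. Every identity of stake $x$, atomic or not, receives at most $\varphi(x)$. Her total payment $\pi$ is thus at most $\varphi(z)$. If $\pi>z-s/2$, then $\pi\le r\,w(z)$. The others receive $1-\pi\ge rA$, and hence $\pi\le f_A(z)$. ∎

*Proof of Theorem 5.2.* Let $t=\lfloor M\rfloor$ and $M_a=M-L$. Start with each atomic player in her own group, and merge two groups whenever their combined stake is below 1. At the end, any two groups hold at least 1, so there are at most $\max\{1,2M_a\}\le M$ groups. Add empty groups to obtain exactly $t$.

Put $\rho=(t-M_a)/L$. Then $2/3\le1-1/L<\rho\le1$. To a group of stake $b<1$, add an ocean mass $o=(1-b)/\rho$. This uses the whole ocean and gives $t=OPT$ winning pools. Each has slack $(1-\rho)o\le o/3$. By R1, every atomic player is paid her stake, and the ocean rate is $\rho$ in every pool.

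It remains to show that, in every pool, an attacker's identities receive at most their total stake $y$. In her own pool the slack cannot grow and the ocean cannot shrink. That pool therefore loses or remains under R1, where no rate exceeds 1. For any other pool we check each rule.

- Under R1 and R3, no rate exceeds 1.
- Under R2, apply Lemma 5.4 with $A\ge1/2$, which gives $f_A(y)\le y$.
- Under R4, only her ocean is paid, at rate at most 1.
- Under R5, only a heavy identity is paid, and it receives at most $2/3$. ∎

### 5.3 Three kinds of pools

**Definition 5.5.** A player with stake $a$ and payment $u$ is *anchored* if $u\ge a/2$ and the following holds. Whenever she replaces herself in her pool by identities of total stake $z\le a$, they receive at most $u-(a-z)/2$.

Equivalently, her *surplus*, defined as payment minus half of the stake placed in the pool, is nonnegative and cannot be increased. An anchored player cannot gain if all other pools pay her at rate at most $1/2$. Since $u\ge a/2$, only replacements that leave the pool winning need to be checked. We write $s'$ for the slack after a deviation.

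**Open pools.** A pool is *open* if it has no heavy player and weighs at least 1.

**Lemma 5.6.** *Let $P$ be an open pool.*

*(a) $P$ is winning, and its reward is shared in proportion to weight.*

*(b) Identities of total stake $y<1$ added to $P$ receive at most $f_{w(P)}(y)\le y/2$.*

*(c) An atomic member is anchored if the other members weigh less than 1.*

*Proof.* Let $o$ be the ocean mass of $P$. From $1\le w(P)\le\frac34m(P)-\frac14o$ we get $s\ge(1+o)/3$. Thus $P$ is winning and falls under R2, and this remains true after an attacker adds identities.

(a) Take a member of stake $a$. Let the others have weight $A$ and stake $k$, and define
$$\sigma(z)=f_A(z)-\frac z2=\frac{z(1-A)}{2(A+w(z))}.$$
We claim that
$$\sigma(a)\ \ge\ \frac12-\frac{2A}3\ \ge\ \frac{1-k}2+\frac o6. \tag{1}$$
The second inequality follows from $A\le\frac34k-\frac14o$. If $A\ge1$, the first follows from $\sigma(a)\ge(1-A)/2$.

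Suppose $A<1$. Then $A\ge1-w(a)>1/2$. The derivative of $z/(A+w(z))$ has the sign of $A-w(z)^2$, so $\sigma$ increases on $[0,2/3]$. Let $z_0=2(1-A)/(2-A)$. Since $w(z_0)=1-A\le w(a)$, we have $z_0\le a$, and so
$$\sigma(a)\ge\sigma(z_0)=\frac{(1-A)^2}{2-A}=\frac12-\frac{2A}3+\frac{A(2A-1)}{6(2-A)}.$$
This proves (1). In particular, $f_A(a)\ge a/2+(1-k)/2=a-s/2$ for every atomic member. Hence $r=1/w(P)$ solves R2.

(b) Since $m(P)\ge w(P)\ge1$,
$$y-\frac{s'}2=\frac y2+\frac{1-m(P)}2\le\frac y2+\frac{y\,(1-w(P))}{2(w(P)+w(y))}=f_{w(P)}(y)\le\frac y2.$$
Now apply Lemma 5.4.

(c) With the notation of (a), her surplus is $\sigma(a)>0$. After a replacement of total stake $z$ there is still no heavy player, and $z-s'=1-k$. Under R2, Lemma 5.4 bounds her surplus by $\max\{(1-k)/2,\ \sigma(z)\}\le\sigma(a)$.

Under R1, let $z_o$ be the mass that she places as ocean, and write $s'=\theta(o+z_o)$ with $0\le\theta\le1/3$. She receives $z-\theta z_o$. Her surplus is
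$$\frac{1-k}2+\frac{\theta(o-z_o)}2\le\frac{1-k}2+\frac o6\le\sigma(a).\qquad∎$$

**Pairs.** A *pair* is a pool consisting of two heavy players and nobody else.

**Lemma 5.7.** *Both members of a pair are anchored. If a pool already has two heavy players, added identities receive nothing unless one of them is heavy, and then they receive at most $1/3$, which is at most half of their stake.*

*Proof.* A member of stake $a$ whose partner has stake $b$ receives $(1+a-b)/2$. Her surplus is $(1-b)/2>0$. After a replacement of total stake $z<1$, the partner is critical. By Lemma 5.3, at most $1-b+s'/2=z/2+(1-b)/2$ is left for her. The second claim is immediate from R5. ∎

**Solo pools.** These accommodate a heavy player who has no partner. Let her stake be $a$, and put $d=1-a\le1/3$. The other members, called *followers*, have total stake $k$.

- In *Type I*, the followers are an inclusion-minimal set of light players with $k\ge d$.
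- In *Type II*, the followers are ocean, with $2d\le k<1$.

In Type I all followers are critical, and $k<2/3$. Indeed, either there is one follower, or $k<2d$. In Type II, R4 applies and pays $a$ to the heavy player, so the ocean rate is $d/k\le1/2$. In both types, the followers weigh less than $1/2$.

**Lemma 5.8.** *Every atomic member of a solo pool is anchored.*

*Proof.* In Type I, each follower of stake $x$ receives $x-s/2\ge x/2$. Suppose she replaces herself by a total of $z$. Then $z>s'$, and R1 or R4 applies. Under R1 she receives $z-s'$. Under R4, each of her paid identities loses at least $s'/2$, with her ocean counted as a single identity. Either way she receives at most $z-s'/2=(x-s/2)-(x-z)/2$.

If there are $j\ge1$ followers, the heavy player receives $u=1-k+js/2\ge a-s/2\ge a/2$. After she replaces herself by a total of $z$, the followers remain critical. By Lemma 5.3, she receives at most $1-k+js'/2=u-j(a-z)/2$.

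In Type II, it suffices to show that her identities receive at most their total stake $z$. All atomic stake in the pool is hers, so R5 cannot apply. Under R1 and R3 no rate exceeds 1. Under R4 the ocean receives 1 minus the atomic stake, at rate at most 1, so her atomic identities together receive exactly their stake.

Under R2, no rate exceeds 1 if there is a heavy identity, or if $r\le4/3$. In the remaining case $r>4/3$, and the followers receive more than $2k/3$. Since R1 does not apply, $k+z-1>k/3$, that is, $2k/3>1-z$. She therefore receives less than $z$. ∎

**Lemma 5.9.** *Suppose that identities of total stake $y\in(0,1)$ are added to a solo pool.*

*(a) If each atomic identity has stake below $a$, they receive at most $y/2$.*

*(b) If $y<2/3$ and the pool has Type II, they receive at most $dy/k$.*

*(c) If $y<2/3$ and the pool has Type I, they receive nothing when $k+y<1$, and at most $f_{w(k)}(y)/3$ when there is a single follower.*

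*Proof.* Rule R1 does not apply after the addition, because $s'\ge y$ in Type I and $s'\ge k/2+y$ in Type II. Under R4, only the added ocean can be paid. Its rate is 0 in Type I, and at most $d/k\le1/2$ in Type II.

(a) If an identity is heavy, R5 applies. That identity is the smaller heavy player and is not critical, so it receives half of its stake, and the other identities receive nothing. Otherwise R2, R3 or R4 applies, and we have already bounded the rates under R3 and R4. Under R2, $r\le2/3$ and the identities are non-heavy and not critical, so their rates are at most $1/2$.

(b), (c) The non-heavy members now weigh less than 1, so R3 or R4 applies. It is R4 when $k+y<1$. Under R3, by (F1), the identities receive at most $d\,f_A(y)$, where $A$ is the weight of the followers. This gives (c). In Type II, $A=k/2$, and $f_{k/2}(y)=y/(k+y(1-k/2))\le y/k$. ∎

### 5.4 Proof of Theorem 5.1

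Let $H$ be the number of heavy players and $K$ the total non-heavy stake, so that $M\le H+K$.

**Case 1: $K<7$.** Then $H\ge3$. If $H=4$, form the grand coalition. Otherwise, divide the heavy players into one or two triples and some pairs, and add all non-heavy players to one triple. There are at least $H/2-1>(M-9)/2$ pools.

Non-heavy players receive nothing, whatever they do. Members of pairs cannot gain, by Lemma 5.7. A heavy member of a triple receives $1/3$. Every pool contains two heavy players other than her, and she has at most one heavy identity, so she cannot receive more. In the grand coalition, a heavy player likewise receives at most her present $1/4$.

**Case 2: $K\ge7$.** Put the heavy players in pairs. If $H$ is odd, leave out one of largest stake $a$, and put $d=1-a$. We complete the partition in one of two ways.

*Case 2a: $H$ is even, or the light players hold at least $d$.* If $H$ is odd, form a Type I pool by taking light players in nonincreasing order of stake until they hold at least $d$. The remaining non-heavy players hold $K'>K-2/3>6$, and $K'=K$ if $H$ is even.

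Let $t$ be the largest integer for which the greedy partition of these players into $t$ pools has least weight $g\ge1$. Use this partition, whose pools are open. By Lemma 4.1(b), $t\ge\lfloor K'/2\rfloor\ge3$.

Let $x$ be the largest atomic stake in these pools, or 0 if there is none. In the greedy partition into $t+1$ pools, one pool weighs less than 1. By Lemma 4.1(a), each other pool weighs less than $1+w(x)$. The total weight is thus below $1+t(1+w(x))$, and
$$g<1+w(x)+\frac1t\le\frac43+w(x). \tag{2}$$

*Case 2b: $H$ is odd, and the light players hold less than $d$.* Let $\Lambda\ge K/2$ be the total non-heavy weight. Set $t=\lfloor\Lambda-d\rfloor\ge3$ and $g=\Lambda/(t+d)$, so that $1\le g<4/3$. Form a Type II pool with $k=2dg$, which lies in $[2d,1)$. The remaining weight is $\Lambda-dg=tg$, and the light players account for less than $1/4$ of a unit. We can therefore form $t$ open pools, each of weight $g$.

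*Number of pools.* If $H$ is even, then $t>K/2-1$. If $H$ is odd, then $t>(K-2/3)/2-1$. In both cases there are $\lceil H/2\rceil+t>M/2-1$ pools, and hence at least $\lfloor M/2\rfloor$.

We now check stability for three classes of players.

*Non-atomic players.* Their rate is $1/(2g)$, both in open pools and in the Type II pool. Every open pool weighs at least $g$, and so pays at most this rate. Pairs pay nothing to added ocean. The Type I pool pays nothing to a sufficiently small mass, by Lemma 5.9(c).

*Anchored players.* By Lemmas 5.6(b), 5.7 and 5.9(a), other pools pay them at rate at most $1/2$, with one exception. A member of a pair may also have the largest stake $a$, and may move all of it to the solo pool. She then receives $1/2$. She already receives at least $1/2$, since her partner is no larger.

*The remaining players.* By Lemmas 5.6(c), 5.7 and 5.8, such a player is a light member $i$ of an open pool whose other members have weight $A\ge1$. She receives $f_A(a_i)$, and $A\le g$ by construction. By (F2), it suffices to show that identities of total stake $y\le a_i$ receive at most $f_A(y)$ in any one pool.

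- Her own pool without her is open and weighs $A$. The other open pools weigh at least $g\ge A$. Lemma 5.6(b) covers all of these.
- Pairs pay her nothing.
- The Type II pool pays her at most $y/(2g)\le y/(2A)\le f_A(y)$.
- If the Type I pool has several followers, then all light stakes are below $d\le1/3$. Hence $k+y<1$, and it pays her nothing.
- If the Type I pool has one follower, then $k\ge x$, and it pays her nothing unless $k+y\ge1$. In that event, convexity gives $w(k)+w(y)\ge2w(1/2)=2/3$. By (2),
$$A+w(y)<\tfrac43+w(k)+w(y)\le3\,(w(k)+w(y)).$$
Her payment is therefore at most $f_{w(k)}(y)/3\le f_A(y)$.

Thus the partition is a Sybil-proof equilibrium. The construction needs only sorting and at most $M$ greedy partitions. Finally, an integer exceeding $(M-9)/2\ge(OPT-9)/2$ is at least $OPT/2-4$. ∎

**Remark.** In Case 2 we have $g<2$, so every player has rate at least $1/4$. In Case 1 the non-heavy players, who hold less than 7 in total, are not paid.

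## 6 Optimality of the factor two

We now show that the loss in Theorem 5.1 cannot be avoided by a regular scheme. A single large player suffices. She needs a small partner, who must be paid at least what she could earn elsewhere. The large player can then withdraw almost the partner's stake and earn almost the same amount elsewhere herself. Each of the two is thus owed the outside return on one small stake, while together they have only the face value of that stake to divide. This forces outside rates down to about $1/2$.

**Theorem 6.1.** *Every regular scheme has $\mathrm{SybPoS}\ge2$, even on purely atomic games in which all players but one have the same stake. Consequently, the half-rate scheme is optimal among regular schemes.*

*Proof.* Fix an integer $q\ge3$, and choose $x\in(\frac1{q+1},\frac1q)$ at which the condition of Definition 2.2 holds. Call a winning pool *short* if it consists of at most $2q-2$ players, all of stake $x$. A newcomer of stake $x$ receives at least $1/(2q-1)$ in a short pool.

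Put $\delta=1/(q(2q-1))$. By regularity, we can choose $0<d<\min\{x,1-qx\}$ such that a newcomer of stake $x-d$ receives more than $1/(2q-1)-\delta$ in every short pool.

The game has one large player of stake $1-d$ and $N$ small players of stake $x$. Suppose that a Sybil-proof equilibrium has at least $q$ short pools. The large player's pool contains $j\ge1$ small players. Each of them could move to a short pool, so the large player receives at most $1-j/(2q-1)$.

If $j>q$, she receives at most $(q-2)/(2q-1)$. She can instead send one identity of stake $x$ to each of $q$ short pools, and receive at least $q/(2q-1)$. This is a contradiction.

If $j\le q$, she leaves in her own pool $q-j$ identities of stake $x$ and one of stake $1-qx$. The pool now holds exactly 1 and has $q$ members of stake $x$. By anonymity each of these receives at most $1/q$, so she keeps at least $1-j/q$. Her remaining stake is $jx-d$. She divides it into $j-1$ identities of stake $x$ and one of stake $x-d$, and sends them to $j$ different short pools. Her payoff exceeds
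$$1-\frac jq+\frac j{2q-1}-\delta=1-\frac j{2q-1}+(j-1)\delta,$$
which is again a contradiction.

Every Sybil-proof equilibrium therefore has fewer than $q$ short pools, and at most $q+N/(2q-1)$ pools in all. Since $OPT\ge\lfloor N/(q+1)\rfloor$, letting $N\to\infty$ gives $\mathrm{SybPoS}\ge(2q-1)/(q+1)$. Now let $q\to\infty$. ∎

An irregular scheme could defeat this attack by penalizing an identity that is slightly smaller than its neighbors. However, the money withheld from it must go to those neighbors, and in a different game an attacker can pose as one of them. Appendix A turns this into a proof of the following.

**Theorem 6.2.** *There is an absolute constant $\epsilon_0>0$ such that every scheme, regular or not, has $\mathrm{SybPoS}\ge1+\epsilon_0$, even on purely atomic games.*

## 7 Conclusions

For anonymous schemes that distribute the whole reward, and for the attacks of Definition 2.3, we have obtained the following.

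1. Proportional sharing and the Shapley value have unbounded Sybil-proof Price of Stability.
2. The half-rate scheme has Sybil-proof Price of Stability 2, which is optimal among regular schemes. It attains $OPT$ exactly when the ocean holds at least half of the stake and at least $3h$, among other cases.
3. No scheme has Sybil-proof Price of Stability 1.
4. Under proportional-to-odds sharing, all Nash equilibria are Sybil-proof, and the best one is nearly optimal in large games with small stakes.

### 7.1 Future work

We do not know the optimal constant for irregular schemes, which lies between $1+\epsilon_0$ and 2. Our lower bounds place several identities in one pool, so a better ratio may be possible if an attacker is limited to one identity per pool. The half-rate scheme is discontinuous at the boundaries between its rules, and it would be interesting to obtain its guarantees with a continuous scheme. Finally, our bounds on decentralization concern the best equilibrium, and we have not studied whether natural dynamics reach it.

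## A Proof of Theorem 6.2

Let $\eta=10^{-4}$, and define the stakes
$$x=\tfrac1{13}+\eta,\qquad z=\tfrac1{13}-12\eta,\qquad u=\tfrac17,\qquad v=u+5x,\qquad b=11x+2z.$$
Then $12x+z=1$, $1/2<v<1$, and $b=1-13\eta$. We write $j\times x$ for $j$ players of stake $x$. For $N\ge10$, define two games.

- $G_1$ consists of $N$ copies of each of the pools $\{12\times x,\ z\}$, $\{7\times u\}$ and $\{v,v\}$.
- $G_2$ consists of $N$ copies of each of the pools $\{13\times x\}$ and $\{b,x\}$.

Call the listed pools *standard* for the respective game.

**Nearly optimal partitions contain standard pools.** We assign scores to the players so that standard pools score exactly 1 and all other winning pools score more.

In $G_2$, give $x$ the score $1/13$ and $b$ the score $12/13$. A winning pool contains at least thirteen $x$'s, or one $b$ and at least one $x$, or at least two $b$'s. The required property follows.

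In $G_1$, give $x,z,u,v$ the scores $x,z,1/7,1/2$, respectively. A pool containing only $x$'s and $z$'s scores its stake. If that stake is exactly 1, the pool has 13 members, because $12x<1<14z$, and it is then standard.

For the other pools, give $x,z,u,v$ the *sizes* $1,1,2,7$. For every player, 13 times her stake is at most $1+13\eta$ times her size. For $u$ and $v$ this holds with $1/7$ to spare. A pool $S$ of total size at most 13 that contains $u$ or $v$ therefore has $13\,m(S)\le13+169\eta-1/7<13$, and is losing.

Each player scores at least her size divided by 14, with strict inequality for $x$ and $z$. Hence a winning pool containing $u$ or $v$ scores at least 1. Equality requires total size 14 and no $x$ or $z$. The only such pools are $\{7\times u\}$ and $\{v,v\}$.

It follows that $OPT$ equals the total score, which is $3N$ in $G_1$ and $2N$ in $G_2$. There are finitely many kinds of players, all with positive scores. So there is $\beta>0$, independent of $N$, such that every nonstandard winning pool scores at least $1+\beta$.

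Put $\epsilon_0=\beta/(6(1+\beta))$, and consider a partition into at least $(1-\epsilon_0)OPT$ winning pools. The amounts by which their scores exceed 1 sum to at most $3\epsilon_0N$. The nonstandard pools thus have total score at most $3\epsilon_0N(1+\beta)/\beta=N/2$.

In $G_1$, the three kinds of standard pools use disjoint kinds of players, each of total score $N$. Each kind of pool therefore occurs at least $N/2\ge5$ times. In $G_2$, the $b$'s score $12N/13>N/2$, so $\{b,x\}$ occurs. The $x$'s outside such pools score at least $N$, so $\{13\times x\}$ occurs too.

**The two games impose conflicting payments.** Fix a scheme, and suppose that both games have Sybil-proof equilibria with at least $(1-\epsilon_0)OPT$ pools. Let $p_x$ and $p_z$ be the payments in the pool $\{13\times x,\ z\}$, so that $13p_x+p_z=1$.

In $G_1$, a member of $\{v,v\}$ receives $1/2$. She can send an identity $u$ to a pool $\{7\times u\}$, and one identity $x$ to each of five pools $\{12\times x,\ z\}$. Hence $1/8+5p_x\le1/2$. This gives $p_x\le3/40$, and so
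$$p_z\ge1/40.$$

In $G_2$, the small member of $\{b,x\}$ could receive $1/14$ by moving to $\{13\times x\}$. The large member therefore receives at most $13/14$. She can leave eleven identities $x$ and one identity $z$ in her own pool, turning it into $\{12\times x,\ z\}$. There her partner receives at most $1/12$. She sends her second identity $z$ to $\{13\times x\}$. Hence $11/12+p_z\le13/14$, and so
$$p_z\le1/84.$$

These bounds contradict each other. For every $N\ge10$, one of the two games thus has $W^*<(1-\epsilon_0)OPT$. Therefore $\mathrm{SybPoS}\ge1/(1-\epsilon_0)\ge1+\epsilon_0$. ∎
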